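\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{remark}[Theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Sharp regularity and growth thresholds for a class of mean field type FBSDEs under componentwise monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the Lipschitz assumption on the coupling can be weakened in Hua and Luo's well-posedness theorem for mean field type FBSDEs with a scalar forward and an $n$-dimensional backward component. Under their monotonicity conditions, we give an integral test which is necessary and sufficient for all equations with prescribed moduli of continuity to be well-posed. For instance, let the backward data have modulus $r\log^p(1/r)$ in the forward mean, and let everything else be Lipschitz. For $n\ge2$, the test gives $p\le2$ without common noise, $p\le1$ when the common volatility does not depend on the backward mean, and $p\le1/2$ when it may. For $n=1$, it gives no restriction in the first two cases and $p\le1$ in the third. For deterministic $C^1$ data without common noise, we also find the critical logarithmic growth rate for solvability of the FBSDE and of its master equation.
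\end{abstract}

\noindent\textbf{MSC-classification}: 60H10, 60H30, 49N80.

\section{Introduction}

Mean field games which are linear-quadratic for the individual player often lead to forward-backward systems in which the population enters only through averages (see \cite{CDbook,HLcommon}). We consider the following system of this kind, where $X$ is real valued and $Y$ takes values in $\R^n$:
\begin{equation}\label{MF}
\left\{\begin{aligned}
X_t&=x_0+\int_0^t\big[b_1(s)X_s+b_2(s)Y_s+b_0(s,\bar X_s,\bar Y_s)\big]ds\\
&\qquad+\int_0^t\sigma(s,X_s,Y_s,\bar X_s,\bar Y_s)dW_s+\int_0^t\gamma(s,\bar X_s,\bar Y_s)dW^0_s,\\
Y_t&=h_1X_T+h_2(\bar X_T)+\int_t^T\big[f_1(s)X_s+f_2(s)Y_s+f_0(s,\bar X_s,\bar Y_s)\big]ds\\
&\qquad-\int_t^TZ_sdW_s-\int_t^TZ^0_sdW^0_s.
\end{aligned}\right.
\end{equation}
A bar denotes conditional expectation given the common noise $W^0$. When $W^0$ is absent, the bar is the ordinary expectation and \eqref{MF} is the equation of Hua and Luo \cite{HL}.

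Lipschitz continuity alone does not make a coupled FBSDE solvable on a long interval \cite{Ant}. Developing the method of Ma et al.\ \cite{MWZZ}, Hua and Luo \cite{HL} proved global well-posedness under sign conditions. In one of their two orientations, the averaged forward drift decreases in $\bar Y$, the averaged backward data increase in $\bar X$, and the averaged driver is quasi-monotone. They treat classical FBSDEs in \cite{HLdiag} and a model with common noise in \cite{HLcommon}. In all three papers, the coupling between the forward and the backward variable is Lipschitz. Since the sign of this coupling is prescribed, one might expect its regularity to be irrelevant. Indeed, certain scalar FBSDEs are known to have unique solutions even for discontinuous monotone terminal data \cite{CDET,CDsing}.

In this paper, we show that the regularity does matter, and we find exactly how much is needed. Let $f_0,h_2$ have a concave modulus of continuity $\omega$ in $\bar X$, and let $b_0,\gamma$ have a concave modulus $\rho$ in $\bar Y$. All other dependences remain Lipschitz. Theorem \ref{main} states that every such equation satisfying the sign conditions is well-posed if and only if
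\begin{equation}\label{test}
\int_0^1\Big(\frac{r^2}{\omega(r)\rho(r)}\Big)^{\theta}\,\frac{dr}{r}=\infty,
\end{equation}
where $\theta$ is given by the following table.
\begin{equation}\label{table}
\begin{array}{l|cc}
\text{Regime}&n=1&n\ge2\\ \hline
\text{I: no common noise}&0&1/2\\
\text{II: common noise, $\gamma$ independent of $\bar Y$}&0&1\\
\text{III: common noise, general $\gamma$}&1&2
\end{array}
\end{equation}
For $\theta=0$ the test always holds. For $\omega(r)\asymp r\log^p(1/r)$ and $\rho(r)\asymp r\log^q(1/r)$ near zero, it reads $\theta(p+q)\le1$. Thus the theorem of \cite{HL} extends beyond Osgood's condition, to drivers with modulus $r\log^2(1/r)$, and for $n\ge2$ to no higher power of the logarithm. For $n\ge2$, common noise strictly lowers this threshold.

The characteristic Riccati equation used in \cite{MWZZ,HL} has unbounded coefficients in our setting. Without common noise, we replace it by an energy estimate. With common noise, we confine the difference of two backward components between explicit barriers, which are functions of the difference of the forward components. Necessity follows from four counterexamples, one for each nonzero entry of \eqref{table}. Their coefficients depend on time, and their noise is degenerate.

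We then turn to growth at infinity, for deterministic $C^1$ data without common noise. Suppose that $f_0$ grows at most like $|x|\log^p|x|$ in the forward mean, and $b_0$ at most like $|y|\log^q|y|$ in the backward mean. If $p+q\le2$, the FBSDE is well-posed and its master equation has a classical solution. If $p+q>2$ and $n\ge2$, both may have no solution at all. For $n=1$, no growth restriction in these variables is needed.

Section 2 fixes notation. Section 3 states the main theorem and proves sufficiency. Section 4 gives the counterexamples and a comparison with earlier work. Section 5 treats superlinear growth and master equations.

\section{Notations}

We work on the product of two Wiener spaces, carrying a $d_0$-dimensional Brownian motion $W^0$ and a $d$-dimensional Brownian motion $W$. Regime I is the case $d_0=0$, and $d_0\ge1$ in regimes II and III. The completed filtrations of $(W^0,W)$ and of $W^0$ are $(\F_t)$ and $(\F^0_t)$. A bar denotes integration over the second factor, so that $\bar X_t=\E[X_t|\F_t^0]$ for adapted $X$.

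We write $\mathbb S^2$ for the continuous adapted processes with $\E\sup_t|X_t|^2<\infty$, and $\mathbb H^2$ for the progressive processes with $\E\int_0^T|Z_t|^2dt<\infty$. Solutions are always sought in $\mathbb S^2\times\mathbb S^2\times\mathbb H^2$. Inequalities between vectors, and positive and negative parts, are componentwise.

A \emph{modulus} is a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)\ge r$. It is strictly increasing and subadditive, and $L_\omega(r):=\omega(r)/r$ is nonincreasing. We will often use that
\begin{equation}\label{conc}
\omega(cr)\le c\,\omega(r)\ \ (c\ge1),\qquad \omega(cr)\ge c\,\omega(r)\ \ (0\le c\le1),\qquad \omega(a+r)\le\omega(a)+L_\omega(a)r.
\end{equation}
Fix two moduli $\omega,\rho$ and a smooth probability density $\vartheta$ supported in $[1,2]$. The function $r\mapsto\int\vartheta(u)\omega(ur)du$ is a modulus lying between $\omega$ and $2\omega$. Such a change affects neither \eqref{test} nor our class of equations, so we assume that $\omega$ and $\rho$ are smooth on $(0,\infty)$. We put
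\[
\kappa=\rho\circ\omega,\qquad \ell=L_\omega L_\rho,\qquad \ell_1(r)=\frac{\kappa(r)}{r},\qquad \ell_2(r)=\frac{\omega(r)}{\rho^{-1}(r)}.
\]
The test \eqref{test} reads $\int_0^1\ell(r)^{-\theta}dr/r=\infty$. We call it $(O_\theta)$.

\begin{lemma}\label{equiv}
The functions $\ell_1,\ell,\ell_2$ are nonincreasing, and $1\le\ell_1\le\ell\le\ell_2$. Condition $(O_\theta)$ is unchanged if $\ell$ is replaced by $\ell_1$ or by $\ell_2$.
\end{lemma}
\begin{proof}
The first claim follows from $\ell_1(r)=L_\omega(r)L_\rho(\omega(r))$ and $\ell_2(r)=L_\omega(r)L_\rho(\rho^{-1}(r))$. Let $r<1$ and $\theta>0$. If $\omega(r)\le\sqrt r$, then $\ell_1(r)\ge\ell(\sqrt r)$, and otherwise $\ell_1(r)\ge r^{-1/2}$. If $\rho^{-1}(r)\ge r^2$, then $\ell(r^2)\ge\ell_2(r)$, and otherwise $\ell(r^2)\ge1/r$. Hence
\[
\ell_1(r)^{-\theta}\le r^{\theta/2}+\ell(\sqrt r)^{-\theta},\qquad \ell(r^2)^{-\theta}\le r^\theta+\ell_2(r)^{-\theta}.
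\]
Integrating against $dr/r$ gives the second claim.
\end{proof}

\section{Solvability with non-Lipschitz coupling}

We make the following assumptions, where $K$ is some positive constant.
\begin{itemize}
\item[\textbf{(A1)}] (i) The functions $b_1,b_2,f_1,f_2$, with values in $\R,\R^{1\times n},\R^n,\R^{n\times n}$, are deterministic and measurable. They and the vector $h_1\in\R^n$ are bounded by $K$. The coefficient $\sigma$ is progressive and $K$-Lipschitz in its four spatial arguments, and $\sigma(\cdot,0,0,0,0)\in\mathbb H^2$.

(ii) The coefficients $b_0,f_0$ are $(\F_t)$-progressive, $\gamma$ is $(\F^0_t)$-progressive, $h_2$ is $\F_T$-measurable, and
\begin{align*}
|\phi(t,x,y)-\phi(t,x',y')|&\le K|x-x'|+K\rho(|y-y'|),\qquad \phi=b_0,\gamma,\\
|f_0(t,x,y)-f_0(t,x',y')|&\le K\omega(|x-x'|)+K|y-y'|,\\
|h_2(x)-h_2(x')|&\le K\omega(|x-x'|).
\end{align*}
(iii) The random variables $\int_0^T(|b_0|+|f_0|)(t,0,0)dt$ and $h_2(0)$ are square integrable, and $\gamma(\cdot,0,0)\in\mathbb H^2$.
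\end{itemize}
Define the averaged coefficients by
\[
b=b_1x+b_2y+\bar b_0(t,x,y),\qquad f=f_1x+f_2y+\bar f_0(t,x,y),\qquad h=h_1x+\bar h_2(x).
\]
After doubling $K$, they also satisfy the inequalities in (A1)(ii). The monotonicity conditions are those of \cite{HL}, with each alternative required to hold for all times, points and indices.
\begin{itemize}
\item[\textbf{(A2)}] The off-diagonal entries of $f_2$ are nonnegative. Moreover, either (i) $b_2\le0$, $f_1\ge0$ and $h_1\ge0$, or (ii) these three inequalities are reversed.
\item[\textbf{(A3)}] For $i\ne j$, $f^j$ is nondecreasing in $y^i$. Moreover, either (i) $b$ is nonincreasing in each $y^j$, and $f,h$ are nondecreasing in $x$, or (ii) these three monotonicities are reversed.
\end{itemize}

\begin{Theorem}\label{main}
Fix $n\ge1$, $T>0$, moduli $\omega,\rho$ and one of the three regimes. Let $\theta$ be given by \eqref{table}.
\begin{itemize}
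\item[(a)] If $(O_\theta)$ holds, then every equation \eqref{MF} of that regime satisfying (A1)--(A3) has a unique solution for every $x_0\in\R$.
\item[(b)] If $(O_\theta)$ fails, then some equation \eqref{MF} of that regime satisfying (A1)--(A3) has two distinct solutions with the same initial value.
\end{itemize}
\end{Theorem}

We prove (a) in this section and (b) in the next. Following the representation results of \cite{HL,HLcommon}, we first pass to the $(\F_t^0)$-adapted \emph{mean system}
\begin{equation}\label{M}
\left\{\begin{aligned}
dx_t&=b(t,x_t,y_t)dt+\gamma(t,x_t,y_t)dW^0_t,&&x_0\text{ given},\\
dy_t&=-f(t,x_t,y_t)dt+z_tdW^0_t,&&y_T=h(x_T).
\end{aligned}\right.
\end{equation}

\begin{lemma}\label{red}
Under (A1) and (A2), averaging is a bijection from the solutions of \eqref{MF} onto the solutions of \eqref{M}.
\end{lemma}
\begin{proof}
The average of a solution of \eqref{MF} solves \eqref{M}. Conversely, fix a solution $(x,y,z)$ of \eqref{M}, and freeze $(\bar X,\bar Y)$ in \eqref{MF} at $(x,y)$. By \cite[Lemma 4.1]{HL}, applied with $b_0=f_0=h_2=0$, the equation
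\begin{equation}\label{ric}
\dot P+(b_2P)P+f_2P+b_1P+f_1=0,\qquad P_T=h_1,
\end{equation}
has a bounded solution on $[0,T]$. In terms of $\varphi=Y-PX$, the frozen backward equation is the linear BSDE with driver $(f_2+Pb_2)\varphi+(f_0+Pb_0)(t,x_t,y_t)$ and terminal value $h_2(x_T)$. It does not involve $X$. Once it is solved, the forward equation is a Lipschitz SDE. So the frozen equation has exactly one solution.

Both the average of this solution and $(x,y,z)$ solve the frozen equation with $\sigma=0$ and with $b_0,f_0,h_2$ averaged. That equation is uniquely solvable for the same reason. Hence the two coincide, and exactly one solution of \eqref{MF} has average $(x,y,z)$.
\end{proof}

Replacing $y$ by $-y$ in \eqref{M} if necessary, we assume (A3)(i) from now on. With $\xi=x-x'$ and $\eta=y-y'$, assumptions (A1) and (A3) give
\begin{equation}\label{one}
\begin{aligned}
b(t,x,y)-b(t,x',y')&\le K|\xi|+K\rho(|\eta^-|),\\
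f^j(t,x,y)-f^j(t,x',y')&\le K\omega(\xi^+)+K|\eta^+|\qquad\text{if }\eta^j\ge0,\\
h^j(x)-h^j(x')&\le K\omega(\xi^+).
\end{aligned}
\end{equation}

\subsection{The case without common noise}

In regime I the mean system is an ordinary boundary value problem. We need the following version of Kamke's comparison theorem \cite{Kam}.

\begin{lemma}\label{comp}
Assume (A1), (A3)(i) and $(O_{1/2})$ in regime I. Let $(x,y)$ and $(x',y')$ solve $\dot x=b$, $\dot y=-f$ on $[t_0,T]$, with $x_T\ge x'_T$ and $y_T\ge y'_T$. Then, on $[t_0,T]$,
\[
y_t\ge y_t',\qquad x_t-x'_t\ge e^{-KT}(x_T-x'_T).
\]
\end{lemma}
\begin{proof}
Put $u=(x'-x)^+$ and $v=\sum_j(y'^j-y^j)^+$. By \eqref{one}, almost everywhere,
\[
-\dot u\le Ku+K\rho(v),\qquad -\dot v\le nK\omega(u)+nKv.
\]
The energy $\mathcal E=\int_0^u\omega(r)dr+\int_0^v\rho(r)dr$ vanishes at $T$. By concavity, $u\omega(u)+v\rho(v)\le2\mathcal E$. Therefore
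\[
-\dot{\mathcal E}\le 2nK\mathcal E+(n+1)K\omega(u)\rho(v).
\]
Suppose that $\mathcal E>0$ is so small that $\omega(\mathcal E),\rho(\mathcal E)\le1$. Then $\omega(u)^2\le2\omega(\mathcal E)$. This is clear if $u\le\mathcal E$, and otherwise $\omega(u)^2=L_\omega(u)\,u\omega(u)\le 2L_\omega(\mathcal E)\mathcal E$. In the same way $\rho(v)^2\le2\rho(\mathcal E)$. Thus $-\dot{\mathcal E}\le C\mathcal E\,\ell(\mathcal E)^{1/2}$ for small $\mathcal E$, and Osgood's lemma gives $\mathcal E\equiv0$.

So $x\ge x'$ and $y\ge y'$. Now \eqref{one} yields $\dot x-\dot x'\le K(x-x')$, which gives the last inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a) in regime I under $(O_{1/2})$]
For $a\in\R$, solve $\dot x=b$, $\dot y=-f$ backward from $(a,h(a))$. By Carath\'eodory's theorem and linear growth, a solution $(x^a,y^a)$ exists on $[0,T]$. It is unique by Lemma \ref{comp}, and hence continuous in $a$ by the Arzel\`a--Ascoli theorem. The same lemma gives $x_0^a-x_0^{a'}\ge e^{-KT}(a-a')$ for $a\ge a'$. So $a\mapsto x_0^a$ is a bijection of $\R$, and we conclude by Lemma \ref{red}.
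\end{proof}

\begin{remark}\label{anyh}
This proof uses only that $h$ is continuous and monotone. Without common noise, the modulus of the terminal condition plays no role.
\end{remark}

\subsection{The case with common noise}

In this subsection we assume (A1), (A3)(i) and $(O_\theta)$ in regime II or III. The estimates do not use $d_0\ge1$, so we treat regime I with $n=1$ as the case $\gamma=0$ of regime II.

For $\delta\in(0,1]$, a \emph{$\delta$-solution} is a triple which solves \eqref{M} after progressive processes are added to $b,\gamma,f$ and a random variable is added to $h$, all bounded by $\delta/2$. Given two $\delta$-solutions, we write $\xi=x-x'$ and $\eta=y-y'$. We denote by $\Delta b,\Delta\gamma,\Delta f$ the differences of the coefficients along them, including the added terms. Then \eqref{one} holds with an extra $\delta$ on each right-hand side.

\begin{lemma}\label{bar}
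There are a constant $C$, depending only on $n,K,T$, and numbers $e_\delta\ge\delta$, tending to $0$ with $\delta$, such that any two $\delta$-solutions satisfy
\[
-C\omega(e_\delta+\xi_t^-)\le\eta^j_t\le C\omega(e_\delta+\xi_t^+),\qquad t\in[0,T],\quad 1\le j\le n.
\]
\end{lemma}
\begin{proof}
We call regime III with $n=1$ the \emph{narrow case}. Define $w(\eps)=\eps/\ell_2(\eps)$ in the narrow case and $w(\eps)=\eps$ otherwise. Then $w$ is an increasing bijection of $(0,\infty)$ with $w\le\eps$ and $w'\ge w/\eps$. Put
\[
\Lambda=1\ \ (\text{II},\,n=1),\qquad \Lambda=\ell_1\ \ (\text{II},\,n\ge2),\qquad \Lambda=\ell_2\ \ (\text{III},\,n=1),\qquad \Lambda=\ell_1^2\ \ (\text{III},\,n\ge2).
\]
In all cases $\Lambda\ge1$ is nonincreasing and $\eps^2/w\le\eps\Lambda(\eps)$. By Lemma \ref{equiv}, $\int_0^1dr/(r\Lambda(r))=\infty$.

\textbf{Step 1: The barrier.} Let
\[
\Psi(\eps,r)=\int\vartheta(u)\min\{L_\omega(\eps)ur,\ \omega(ur)\}\,du.
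\]
This function is $C^1$ in $\eps>0$, and it is smooth, concave and increasing in $r>0$. It satisfies
\begin{equation}\label{Psi}
r\le\Psi\le2\min\{L_\omega(\eps)r,\omega(r)\},\qquad r\Psi_r\le\Psi,\qquad \Psi\ge\omega(r)\ \text{ for }r\ge\eps.
\end{equation}
With $J=\int_{\{ur<\eps\}}u\vartheta(u)du$, we have $\Psi_\eps=L_\omega'(\eps)rJ$ and $\Psi_r\ge L_\omega(\eps)J$. Since $\eps L_\omega'(\eps)\ge-L_\omega(\eps)$,
\begin{equation}\label{Psie}
\Psi_\eps\ge-\frac r\eps\,\mathbf 1_{\{r<\eps\}}\Psi_r.
\end{equation}
The function $\chi(s)=1+\log(1+e^s)$ satisfies
\begin{equation}\label{chi}
\begin{gathered}
1+s^+\le\chi\le2+s^+,\qquad \chi-s\chi'\ge1,\qquad |s|\chi'\le\chi,\\
0<\chi'\le e^{-s^-},\qquad 0<\chi''\le\chi'e^{-s^+}\le e^{-|s|}.
\end{gathered}
\end{equation}
Set $\lambda=2K^2+(n+2)K+1$ and $A(t)=(K+1)e^{\lambda(T-t)}$. For a constant $M>0$ to be chosen, let $\eps(t)$ solve
\[
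-\dot\eps=M\eps\Lambda(\eps),\qquad w(\eps(T))=\delta.
\]
It exists on $[0,T]$ because $\Lambda$ is nonincreasing. The divergence of $\int_0^1dr/(r\Lambda(r))$ gives $\eps(0)\to0$ as $\delta\to0$. With $\eps=\eps(t)$ and $w=w(\eps)$, define
\[
s=\frac{x+2\eps}{w},\qquad \mu=w\chi(s),\qquad B(t,x)=A(t)\Psi(\eps,\mu).
\]
We have $\max\{\delta,x+2\eps\}\le\mu\le4\eps+x^+$. Hence, by \eqref{Psi},
\begin{equation}\label{Bb}
A\max\{\delta,\omega(x^+)\}\le B(t,x)\le2A\,\omega(4\eps+x^+).
\end{equation}

Put $D=A\Psi_r(\eps,\mu)$. Let $Q=\chi'(s)$ in the narrow case and $Q=1$ otherwise. We claim that
\begin{equation}\label{Bd}
B_t\le-\lambda B-MQD\eps\Lambda,\qquad B_x=D\chi',\qquad B_{xx}\le D\chi''/w,\qquad D\mu\le B.
\end{equation}
Only the first inequality needs an argument. It follows once $\Psi_\eps+\Psi_r\mu_\eps\ge Q\Psi_r$, where
\[
\mu_\eps=2\chi'+w'(\chi-s\chi').
\]
If $\mu\ge\eps$, which is always so when $w=\eps$, then $\Psi_\eps=0$ and $\mu_\eps\ge Q$. If $\mu<\eps$, we are in the narrow case. Then $w'\ge w/\eps$ and $ws\le\mu<\eps$ give $\mu_\eps-\mu/\eps\ge(2-ws/\eps)\chi'\ge\chi'$, and \eqref{Psie} applies.

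\textbf{Step 2: The drift above the barrier.} Let
\[
V_t=\sum_{j=1}^n\Big[\big(\eta_t^j-B(t,\xi_t)\big)^++\big(-\eta^j_t-B(t,-\xi_t)\big)^+\Big].
\]
By \eqref{Bb}, it suffices to prove $V\equiv0$ and to take $e_\delta=4\eps(0)$. In this step, $C$ denotes constants depending only on $n,K,T$ and not on $M$. Constants $C_\delta$ may also depend on $\delta$, $M$ and the moduli. Note that $D\le2AL_\omega(\eps)\le C_\delta$.

Fix $j$ and put $G=\eta^j-B(t,\xi)$. Since $B_x$ is bounded, It\^o's formula shows that $G_t+\int_0^tg_r\,dr$ is a square integrable martingale, where
\[
g=\Delta f^j+B_t+B_x\Delta b+\tfrac12B_{xx}|\Delta\gamma|^2.
\]
We estimate $g$ on $\{G>0\}$, evaluating the functions of Step 1 at $x=\xi_t$. We have
\[
|\eta^\pm|\le nB(t,\pm\xi)+V,\qquad |\xi|\le2\eps+w|s|,\qquad \delta\le\eps.
\]
If $n\ge2$, then $w=\eps$ and $\xi=\eps(s-2)$. So \eqref{Bb} and \eqref{conc} give
\begin{equation}\label{r2}
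\rho(|\eta^-|)\le C\eps\ell_1(\eps)(1+s^-)+C_\delta V,\qquad \rho(|\eta|)\le C\eps\ell_1(\eps)(1+|s|)+C_\delta V.
\end{equation}
If $n=1$, then $\eta^-=0$ on $\{G>0\}$. This is what distinguishes the two columns of \eqref{table}. In the narrow case, \eqref{Psi} also gives $B\le2AL_\omega(\eps)w\chi=2A\rho^{-1}(\eps)\chi$, and therefore
\begin{equation}\label{r1}
\rho(|\eta|)\le C\eps\chi+C_\delta V.
\end{equation}

For the driver, \eqref{one} and \eqref{Bb} give
\[
\Delta f^j\le K\omega(\xi^+)+K|\eta^+|+\delta\le\big((n+1)K+1\big)B+KV.
\]
For the forward drift, we use $Dw|s|\chi'\le D\mu\le B$. When $n\ge2$, we also use \eqref{r2} and $\chi'(1+s^-)\le1$. This gives
\[
B_x\Delta b\le D\chi'\big[(2K+1)\eps+Kw|s|+K\rho(|\eta^-|)\big]\le KB+CQD\eps\Lambda+C_\delta V.
\]
For the second order term,
\[
\tfrac12B_{xx}|\Delta\gamma|^2\le\frac{3D\chi''}{2w}\big[(2K+1)^2\eps^2+K^2w^2s^2+K^2\rho(|\eta|)^2\big],
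\]
where the third summand is absent in regime II. The first summand contributes at most $CQD\eps\Lambda$, because $\chi''\le Q$ and $\eps^2/w\le\eps\Lambda$. The second contributes at most $2K^2B$, because $s^2\chi''\le1$ and $Dw\le B$. The third contributes at most $CQD\eps\Lambda+C_\delta\chi''V^2$. For $n\ge2$ this follows from \eqref{r2} and $\chi''(1+|s|)^2\le C$. For $n=1$ it follows from \eqref{r1} and $\chi''\chi^2\le C\chi'$.

We add these bounds to the first inequality in \eqref{Bd}. Choosing $M$ large, depending only on $n,K,T$, we obtain
\begin{equation}\label{g}
g\le C_\delta\big(V+\chi''(s)V^2\big)\qquad\text{on }\{G>0\}.
\end{equation}

\textbf{Step 3: Backward induction.} By \eqref{one} and \eqref{Bb}, $V_T=0$. Suppose that $V_{t_1}=0$. Then $|\eta_{t_1}|\le C_1(1+|\xi_{t_1}|)$, with $C_1$ independent of $t_1$. For $t\le t_1$ with $t_1-t\le1$ and $E\in\F^0_t$, put
\[
a=\sup_{t\le r\le t_1}\E[\mathbf 1_E(1+\xi_r^2)],\qquad c=\sup_{t\le r\le t_1}\E[\mathbf 1_E|\eta_r|^2].
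\]
The processes $\Delta b,\Delta\gamma,\Delta f$ are bounded by a multiple of $1+|\xi|+|\eta|$. Hence, for some $C_2$ independent of $t,t_1,E$,
\[
a\le3\E[\mathbf 1_E(1+\xi_t^2)]+C_2(t_1-t)(a+c),\qquad c\le4C_1^2a+C_2(t_1-t)(a+c).
\]
Since $E$ is arbitrary, there are $\tau_0>0$ and $C_3$, independent of $t_1$, such that $|\eta_t|\le C_3(1+|\xi_t|)$ for $(t_1-\tau_0)^+\le t\le t_1$. As $V\le\sum_j|\eta^j|$ and $\chi''\le e^{-|s|}$, we get $\chi''(s)V\le C_\delta$ on this interval.

Tanaka's formula and \eqref{g} now give $\E G_t^+\le C_\delta\int_t^{t_1}\E V_r\,dr$. Exchanging the two $\delta$-solutions gives the same bound for the other summands of $V$. By Gronwall's lemma, $V=0$ on $[(t_1-\tau_0)^+,t_1]$. Finitely many such steps cover $[0,T]$.
\end{proof}

\begin{lemma}\label{stab}
The distance in $\mathbb S^2\times\mathbb S^2\times\mathbb H^2$ between two $\delta$-solutions with the same initial value tends to $0$ with $\delta$, uniformly over all such pairs.
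\end{lemma}
\begin{proof}
Let $\kappa_*(r)=r$ in regime II and $\kappa_*=\kappa$ in regime III. By Lemma \ref{bar} and \eqref{one},
\begin{gather}
\operatorname{sgn}(\xi)\Delta b\le K|\xi|+C\kappa(e_\delta),\qquad |\Delta\gamma|\le C\kappa_*(|\xi|)+C\kappa(e_\delta),\label{s1}\\
|\eta|+|\Delta b|+|\Delta\gamma|+|\Delta f|\le C\kappa(e_\delta+|\xi|).\label{s2}
\end{gather}
In regime III, $(O_1)$ holds, so $\int_0^1dr/\kappa(r)=\infty$. Thus $\int_0^1dr/\kappa_*(r)^2=\infty$ in both regimes. For each $a>0$, the construction of Yamada and Watanabe \cite{YW} therefore gives an even convex $C^2$ function $\phi$, with $\phi''$ bounded, such that
\[
|x|-a\le\phi(x)\le|x|,\qquad |\phi'|\le1,\qquad \phi''(x)\kappa_*(|x|)^2\le a.
\]
It\^o's formula, \eqref{s1} and Gronwall's lemma yield
\[
\sup_t\E|\xi_t|\le C\big(a+\kappa(e_\delta)+\|\phi''\|_\infty\kappa(e_\delta)^2\big).
\]
Letting $\delta\to0$ and then $a\to0$ shows that $\sup_t\E|\xi_t|\to0$.

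By \eqref{s2}, the coefficients of $\xi$ grow at most linearly in $\xi$, uniformly in $\delta$. Since $\xi_0=0$, its fourth moments are uniformly bounded. H\"older's inequality gives $\sup_t\E|\xi_t|^2\to0$. Now use \eqref{s2} together with $\kappa(r)\le\kappa(a)+L_\kappa(a)r$, valid for every $a>0$. It shows first that $\Delta b,\Delta\gamma,\Delta f\to0$ in $\mathbb H^2$. Hence $\xi\to0$ in $\mathbb S^2$, and then $\eta\to0$ in $\mathbb S^2$. The backward equation and It\^o's isometry give $z-z'\to0$ in $\mathbb H^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a) in the remaining cases]
A solution of \eqref{M} is a $\delta$-solution for every $\delta$. So Lemma \ref{stab} gives uniqueness.

For existence we use the Lipschitz theory: if $b,\gamma,f,h$ are uniformly Lipschitz in $(x,y)$, have the integrability in (A1)(iii) and satisfy (A3), then \eqref{M} has a solution. This is \cite[Theorem 4.1]{HLdiag} for a driver independent of $z$. For $d_0=0$ it was also proved in the previous subsection.

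Convolve $b,\gamma,f,h$ in the spatial variables with smooth probability densities whose supports shrink to the origin. The new coefficients are uniformly Lipschitz, satisfy (A3), and converge uniformly to the original ones. The corresponding solutions are therefore $\delta_k$-solutions with $\delta_k\to0$. They form a Cauchy sequence by Lemma \ref{stab}, and by (A1)(ii) their limit solves \eqref{M}. Lemma \ref{red} completes the proof.
\end{proof}

\section{Sharpness of the integral test}

We now prove Theorem \ref{main}(b). In each example we assume that the relevant condition $(O_\theta)$ fails, and we use Lemma \ref{equiv} freely. We take $b_1,b_2,f_1,f_2,h_1,\sigma$ equal to zero. Then (A2) holds, and by Lemma \ref{red} it suffices to exhibit two solutions of \eqref{M}.

Examples for $n=2$ extend to larger $n$ by adding zero components. Only one component of $W^0$ is used. Each construction occupies an interval $[0,T_0)$ with $T_0\le T$, and $b,\gamma,f$ vanish afterwards.

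\medskip\noindent\textbf{Example 1} (regime I, $n=2$, $\theta=1/2$)\textbf{.}
Extend $\omega$ and $\rho$ to odd functions on $\R$. Let $h=0$ and
\begin{equation}\label{osc}
b=-\beta_1(t)\rho(y^1)-\beta_2(t)\rho(y^2),\qquad f^j=\alpha_j(t)\omega(x),\quad j=1,2,
\end{equation}
where $\alpha_j,\beta_j$ take values in $[0,1]$. Then (A1) and (A3)(i) hold, and zero is a solution with $x_0=0$.

Let $a>0$ and $0<c<c'$. Running time backward, we set the coefficients $\beta_1,\alpha_1,\beta_2,\alpha_2,\beta_1$ equal to $1$, one at a time and in this order, keeping the others at $0$. With suitable durations, this moves $(x,y^1,y^2)$ through
\begin{equation}\label{cyc}
(0,c,-c)\to(a,c,-c)\to(a,c',-c)\to(-a,c',-c)\to(-a,c',-c')\to(0,c',-c').
\end{equation}
We call this the cycle from $c$ to $c'$ with amplitude $a$. Its duration is at most
\begin{equation}\label{dur}
\frac{4a}{\rho(c)}+\frac{2c'}{\omega(a)}.
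\end{equation}
Define $a_k,c_k>0$ by $a_k\omega(a_k)=c_k\rho(c_k)=4^{-k}$. Then $a_k,c_k\le2^{-k}$ and $c_{k+1}\ge c_k/4$. So the cycle from $c_{k+1}$ to $c_k$ with amplitude $a_k$ lasts at most
\[
\frac{16a_k}{\rho(c_k)}+\frac{2c_k}{\omega(a_k)}=\frac{18}{\sqrt{L_\omega(a_k)L_\rho(c_k)}}\le18\,\ell(2^{-k})^{-1/2}.
\]
These durations are summable because $(O_{1/2})$ fails. For $k_0$ large, place the cycles $k\ge k_0$ on consecutive intervals $[t_k,t_{k+1}]$, with $t_{k_0}=0$ and $t_k\uparrow T_0\le T$. The resulting path equals $(0,c_k,-c_k)$ at $t_k$, has bounded derivative, and tends to zero at $T_0$. Extended by zero, it is a second solution with $x_0=0$.

\medskip\noindent\textbf{Example 2} (regime II, $n=2$, $\theta=1$)\textbf{.}
Here $f=0$, the functions $b$ and $h$ are deterministic, and the noise is additive.

Let $r_k=2^{-k}r_0$ with $\kappa(r_0)\le1/4$. Let $I_0,J_0,I_1,J_1,\dots$ be consecutive intervals starting at $0$, where $I_k$ and $J_k$ have length $3/\ell_1(r_k)$. Since $(O_1)$ fails, their total length is at most $T$ when $r_0$ is small. Let $N$ be the first $k\ge0$ for which the increment of $W^0$ over $J_k$ is positive. Define $\gamma\in\mathbb H^2$ by
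\[
m_t:=\E[N|\F^0_t]=1+\int_0^t\gamma_sdW^0_s.
\]
For $t\in I_k$, we have $m_t=k+1$ on $\{N\ge k\}$, and $m_t=N\le k-1$ otherwise.

Let $\xi$ start at $0$ and stay constant, except that during $I_k$, on $\{N\ge k\}$, it moves to $(-1)^kr_k$ with constant velocity $v_k$. Then $\xi$ is adapted, $|\xi|\le1/4$ and $\xi_T=(-1)^Nr_N$. The numbers $v_k$ are deterministic, and $|v_k|\le\kappa(r_k)$. Put
\[
h^1(x)=\sum_{k\ge0\text{ even}}\omega\big((x-k)^+\wedge r_k\big),\qquad h^2(x)=\sum_{k\ge1\text{ odd}}\omega\big((x-k+r_k)^+\wedge r_k\big).
\]
Both functions are nondecreasing and have modulus $3\omega$. Moreover,
\[
h(N+\xi_T)-h(N)=\big(\omega(\xi_T^+),-\omega(\xi_T^-)\big).
\]
Let $y_t=\E[h(N)|\F_t^0]$ and $\eta_t=\E[h(N+\xi_T)-h(N)|\F^0_t]$. For $t\in I_k$, on $\{N\ge k\}$, the value $y_t$ is the constant $c_k:=\E[h(N)|N\ge k]$. There the events $\{N=k\}$ and $\{N=k+1\}$ have conditional probabilities $1/2$ and $1/4$. Hence both $\eta^1_t$ and $-\eta_t^2$ are at least $\omega(r_k)/8$, and \eqref{conc} gives
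\begin{equation}\label{room}
8\rho(\eta^1_t)\ge|v_k|,\qquad 8\rho(-\eta^2_t)\ge|v_k|.
\end{equation}
Let $\psi(u)=(u+\frac12)^+\wedge1$. Set $b=0$ outside $\bigcup_kI_k$, and for $t\in I_k$ set
\[
b(t,x,y)=\psi(x-k)\max\Big\{-8\rho\big((y^1-c^1_k)^+\big),\ \min\big\{v_k,\ 8\rho\big((y^2-c_k^2)^-\big)\big\}\Big\}.
\]
The second factor is bounded by $1$ in absolute value and is nonincreasing in $y^1$ and $y^2$. So (A1) and (A3)(i) hold. Along $(m,y)$ the drift $b$ vanishes. Along $(m+\xi,y+\eta)$ it equals $\dot\xi$, by \eqref{room}. These are two distinct solutions with $x_0=1$.

\medskip\noindent\textbf{Example 3} (regime III, $n=2$, $\theta=2$)\textbf{.}
Since $(O_2)$ fails, $\int_0^1r\kappa(r)^{-2}dr<\infty$. For small $R(0)>0$, the solution of $2R\dot R=-\kappa(R)^2$ therefore reaches zero at a time $T_0\le T$. We put $R=0$ afterwards. Take $b=f=0$ and
\[
h(x)=\big(\omega(x^+),-\omega(x^-)\big),\qquad \gamma(t,x,y)=\min\big\{\kappa(R(t)),\ 7\rho\big((y^1-y^2)^+\big)\big\}.
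\]
These deterministic data satisfy (A1) and (A3)(i), and zero is a solution with $x_0=0$.

Let $x_t=\int_0^t\kappa(R(s))dW^0_s$ and $y_t=\E[h(x_T)|\F^0_t]$. Given $\F_t^0$, the variable $x_T$ is Gaussian with variance $R(t)^2$. So $|x_T|\ge R(t)$ with conditional probability at least $1/7$. It follows that
\[
y^1_t-y^2_t=\E[\omega(|x_T|)|\F_t^0]\ge\omega(R(t))/7.
\]
Thus $\gamma(t,x_t,y_t)=\kappa(R(t))$, and $(x,y)$ is a second solution.

\medskip\noindent\textbf{Example 4} (regime III, $n=1$, $\theta=1$)\textbf{.}
Since $(O_1)$ fails, $\int_0^1dr/\kappa(r)<\infty$ and $\ell_1(0+)=\infty$. Let $\dot R=-\kappa(R)/2$, with $R(0)>0$ so small that $\ell_1(R(0))\ge2$ and $R$ reaches zero at a time $T_0\le T$. On $[0,T_0)$ solve
\[
dx_t=\ell_1(R(t))\,\zeta_t\,dW^0_t,\qquad \zeta_t=(x_t+R(t))^+,\qquad x_0=0,
\]
and stop $x$ at $\tau=\inf\{t<T_0:x_t\ge R(t)\}\wedge T_0$. The volatility $\Sigma_t=\ell_1(R(t))\zeta_t\mathbf 1_{\{t<\tau\}}$ is bounded by $2\kappa(R(0))$. So $x$ extends to a nonzero square integrable martingale on $[0,T]$. Put $y_t=\E[\omega(x_T^+)|\F^0_t]$. We claim that
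\begin{equation}\label{vol}
\Sigma_t\le2|x_t|+30\rho(y_t).
\end{equation}

Let $w(t)=R(t)/\ell_1(R(t))$, so that $w\le R/2$, and define
\[
u(t,x)=L_\omega(R(t))\int_0^{(x+R(t))^+}e^{-w(t)/a}\,da,\qquad t<T_0.
\]
This is a $C^{1,2}$ function which vanishes for $x\le-R(t)$. As $t$ increases, $L_\omega(R)$ does not decrease and $w$ does not increase. Hence, for $\zeta=x+R>0$,
\[
u_t+\tfrac12\ell_1(R)^2\zeta^2u_{xx}\ge L_\omega(R)e^{-w/\zeta}\big(\dot R+\tfrac12\ell_1(R)^2w\big)=0.
\]
So $u(t\wedge\tau,x_{t\wedge\tau})$, $t<T_0$, is a submartingale with values in $[0,2\omega(R(t\wedge\tau))]$. Its limit at $T_0$ is at most $2\omega(x_T^+)$, since $x_T=R(\tau)$ on $\{\tau<T_0\}$ and the limit is zero on $\{\tau=T_0\}$. Therefore $y_t\ge u(t,x_t)/2$ for $t<\tau$.

Let $t<\tau$. If $\zeta_t\le w$, then $x_t\le-R/2$ and $\Sigma_t\le R\le2|x_t|$. If $\zeta_t>w$, the integral defining $u$ is at least $e^{-2}\zeta_t/2\ge\zeta_t/15$. Then $y_t\ge\omega(R)\zeta_t/(30R)$. Since $\zeta_t\le2R$, \eqref{conc} gives $\rho(y_t)\ge\Sigma_t/30$. This proves \eqref{vol}.

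Now take $b=f=0$ and
\[
h(x)=\omega(x^+),\qquad \gamma(t,x,y)=\min\big\{\Sigma_t,\ 2|x|+30\rho(|y|)\big\}.
\]
Then (A1) and (A3)(i) hold. By \eqref{vol}, both zero and $(x,y)$ are solutions with $x_0=0$. The proof of Theorem \ref{main} is complete.

\subsection{Comparison with earlier results}

For $\omega(r)=\rho(r)=r$ in regime I, Theorem \ref{main}(a) is the well-posedness theorem of \cite{HL} under (A1)--(A3). The two zero entries of \eqref{table} are close to known results. The papers \cite{CDET,CDsing} treat discontinuous monotone terminal data for scalar equations whose drift is strictly monotone in $y$ and whose volatility does not depend on $y$; in \cite{CDsing} the terminal condition is relaxed. Our examples show that uniqueness for rough monotone data survives neither a second backward component nor a dependence of the volatility on $y$. Antonelli and Hamad\`ene \cite{AH} allow continuous coefficients, but with the opposite sign of feedback, and they obtain existence only. We are not aware of earlier versions of the four nontrivial thresholds in \eqref{table}.

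The integrals themselves are classical. When $\rho(r)=r$, condition $(O_1)$ is Osgood's condition, and $(O_2)$ is of the type used by Mao \cite{Mao} for uncoupled BSDEs. Condition $(O_{1/2})$ is of the type appearing in V\'azquez's strong maximum principle \cite{Vaz}, and Keller's condition \cite{Kel} is its counterpart at infinity. Oscillating solutions which vanish or explode in finite time, as in Example 1 and in the next section, are familiar from the theory of Emden--Fowler equations \cite{KC}.

Nondegenerate common noise can restore uniqueness in linear-quadratic mean field games \cite{Fog}. Example 2 shows the opposite effect for degenerate noise. For $\rho(r)=r$ it has a Lipschitz drift and zero driver. By Remark \ref{anyh}, the same coefficients are well-posed if the noise is treated as idiosyncratic, that is, if the bar means ordinary expectation.

\section{Superlinear growth and related master equations}

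In this section we work in regime I and replace (A1) by the following assumption.
\begin{itemize}
\item[\textbf{(A4)}] All coefficients are deterministic, (A1)(i) holds, and $b_1,b_2,f_1,f_2$ are continuous. The functions $b_0,f_0,h_2$ and their first spatial derivatives are jointly continuous. Moreover, $|\partial_xb_0|\le K$ and $|\partial_yf_0|\le K$.
\end{itemize}
For $p,q\ge0$ we consider the growth condition
\begin{equation}\label{gr}
|f_0(t,x,0)|\le K(1+|x|)\log^p(e+|x|),\qquad |b_0(t,0,y)|\le K(1+|y|)\log^q(e+|y|).
\end{equation}
No growth condition is placed on $h_2$. The master equation of \cite{HL}, for $U=U(t,x,\nu)$, is
\begin{equation}\label{ME}
\left\{\begin{aligned}
&\partial_tU+\partial_xU\big[b_1x+b_2U+b_0(t,\nu,\hat U)\big]+\tfrac12\partial_{xx}U\,|\sigma(t,x,U,\nu,\hat U)|^2\\
&\qquad+\partial_\nu U\,b(t,\nu,\hat U)+f_1x+f_2U+f_0(t,\nu,\hat U)=0,\\
&U(T,x,\nu)=h_1x+h_2(\nu).
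\end{aligned}\right.
\end{equation}
Here $\hat U=\E[U(t,\Xi,\nu)]$, and the equation is required for every $\Xi\in L^2(\F_t)$ with mean $\nu$. A classical solution is $C^1$ on $[0,T]\times\R^2$ and $C^2$ in $x$.

\begin{Theorem}\label{growth}
Let $T>0$.
\begin{itemize}
\item[(a)] Assume (A2)--(A4). Suppose that $n=1$, or that \eqref{gr} holds with $p+q\le2$. Then \eqref{MF} has a unique solution for every $x_0$, and \eqref{ME} has a classical solution.
\item[(b)] Let $n\ge2$ and $p+q>2$. There are data satisfying (A2)--(A4) and \eqref{gr} for which \eqref{MF} has no solution for any $x_0$, and \eqref{ME} has no classical solution.
\end{itemize}
\end{Theorem}
\begin{proof}
Solutions of \eqref{M} are bounded deterministic paths, so Lemma \ref{red} remains valid. We assume (A3)(i) and enlarge $K$ so that $|\partial_xb|,|\partial_yf|\le K$. The \emph{truncated system} is obtained by projecting each spatial argument of $b,f,h$ onto $[-R,R]$. It is Lipschitz and satisfies (A3)(i). Taking $R$ large, we see that Lemma \ref{comp} holds for the original system on any compact interval where both solutions exist. Its factor $e^{-KT}$ uses only the bound on $\partial_xb$.

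\textbf{Step 1: Every initial point is reached.} Let $(x^a,y^a)$ be the maximal backward solution of $\dot x=b$, $\dot y=-f$ from $(a,h(a))$. Under the hypotheses of (a), we show that for each $(t_0,\nu)\in[0,T]\times\R$ there is an $a$ with $x^a_{t_0}=\nu$.

Suppose first that \eqref{gr} holds with $p+q\le2$. Put
\[
\mathcal E=e+(1+|x|)^2\log^p(e+|x|)+(1+|y|)^2\log^q(e+|y|).
\]
Along a solution,
\[
|\dot{\mathcal E}|\le C\mathcal E+C(1+|x|)(1+|y|)\log^p(e+|x|)\log^q(e+|y|)\le C\mathcal E(\log\mathcal E)^{(p+q)/2}\le C\mathcal E\log\mathcal E.
\]
So no solution explodes. By Lemma \ref{comp}, the continuous map $a\mapsto x^a_{t_0}$ is onto.

Now let $n=1$. By Theorem \ref{main}(a), the truncated mean system has a solution on $[t_0,T]$ with $x_{t_0}=\nu$. It suffices to bound this solution independently of $R$. Let $\Gamma(c)$ be the maximum of $|b(t,0,v)|+|f(t,v,0)|+|h(v)|$ over $t\in[0,T]$ and $|v|\le c$. The same bound holds for the truncated coefficients.

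Suppose that $x_t\ge0$ and $y_t<0$. After time $t$, as long as $y$ stays negative, we have $\dot x\ge-K|x|-\Gamma(0)$. Hence $x\ge-c_1$, where $c_1=\Gamma(0)Te^{KT}$, and consequently $\dot y\le K|y|+\Gamma(c_1)$. This period ends either with $y=0$, or at time $T$ with $y_T\ge-\Gamma(c_1)$. Gronwall's lemma gives $y_t\ge-c_2$, where $c_2=\Gamma(c_1)(1+T)e^{KT}$.

Thus $\dot x\le Kx+\Gamma(c_2)$ whenever $x\ge0$. The symmetric estimate holds whenever $x\le0$. This bounds $x$ independently of $R$, and the backward equation then bounds $y$.

\textbf{Step 2: Proof of (a).} By Lemma \ref{comp}, the point $a$ of Step 1 is unique and $\partial_ax^a_t\ge e^{-KT}$. In particular \eqref{M}, and hence \eqref{MF}, is uniquely solvable. By the inverse function theorem, the relation $u(t,x^a_t)=y^a_t$ defines a $C^1$ function on $[0,T]\times\R$. It satisfies
\begin{equation}\label{tr}
\partial_tu+b(t,\nu,u)\partial_\nu u+f(t,\nu,u)=0,\qquad u(T,\cdot)=h.
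\end{equation}
Put $U(t,x,\nu)=P_t(x-\nu)+u(t,\nu)$. Then $\hat U=u$, and the terminal condition in \eqref{ME} holds. The left-hand side of \eqref{ME} equals that of \eqref{tr} plus $(x-\nu)$ times that of \eqref{ric}. So $U$ is a classical solution.

\textbf{Step 3: Proof of (b).} We may take $n=2$. Let the linear coefficients and $\sigma$ vanish. Use \eqref{osc} with the smooth increasing odd functions $r\log^p(e+r^2)$ and $r\log^q(e+r^2)$ in place of $\omega$ and $\rho$. Put
\[
a_k=2^kk^{-p/2},\qquad c_k=2^kk^{-q/2}.
\]
For large $k$ we have $c_k<c_{k+1}$. By \eqref{dur}, the cycle from $c_k$ to $c_{k+1}$ with amplitude $a_k$ lasts $O(k^{-(p+q)/2})$.

Each step of \eqref{cyc} depends only on the integral of the active coefficient. Fix $m$ with $1<m<(p+q)/2$. In the $k$-th cycle, let each step last $k^{-m}$, and let its coefficient be a tent function with the required integral. The heights of these tents tend to zero. For $k_0$ large, run the cycles $k\ge k_0$ one after another, backward from $T$. They accumulate at some $t_*\in(0,T)$. Set $\alpha_j=\beta_j=0$ on $[0,t_*]$ and $h\equiv(c_{k_0},-c_{k_0})$. The functions $\alpha_j,\beta_j$ are continuous, so (A2)--(A4) and \eqref{gr} hold.

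The cycles form a solution $(x^*,y^*)$ on $(t_*,T]$ with $x^*_T=0$. Its first component takes all the values $\pm a_k$, $k\ge k_0$, so it is unbounded both above and below. Any solution of \eqref{M} has $y_T=y_T^*$, and either $x_T\ge0$ or $x_T\le0$. By Lemma \ref{comp}, it satisfies $x\ge x^*$ throughout $(t_*,T]$, or $x\le x^*$ throughout. Either contradicts the boundedness of $x$. So \eqref{MF} has no solution.

Finally, suppose that $U$ is a classical solution of \eqref{ME}. Taking $x=\nu$ and $\Xi\equiv\nu$, we see that $u(t,\nu)=U(t,\nu,\nu)$ solves \eqref{tr}. Gronwall's lemma, applied to $u(t,x^*_t)-y^*_t$ on compact subintervals of $(t_*,T]$, shows that this difference vanishes. At the endpoints of the cycles we get $u(t,0)=(c_k,-c_k)$. This contradicts the continuity of $u(\cdot,0)$ on $[0,T]$.
\end{proof}

\end{document}
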